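# Sharp Error Bounds and Asymptotic Normality for GNAR Models with General Inverse Distance Weights on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GNARID model is a network autoregression whose weights decay as an unknown power of distance. Its least squares estimator is known to be asymptotically normal when the number of nodes $N$ is fixed and the series length $T$ grows. We give a theory that is uniform over networks, distances and parameters. For sub-Gaussian innovations and a bounded process covariance, the total squared error of the fitted coefficient matrices is of order at most $(\log\log N)/T$, once $T$ exceeds a multiple of $\log\log N$. This needs no sparsity, identifiability or bound on the exponent, and the rate is minimax optimal. The global minimiser is unique with probability tending to one, and asymptotically normal, when $T$ and an explicit effective sample size grow faster than $\log\log N$. That order cannot be lowered for the effective sample size. We also treat innovations with only two moments, and series of bounded length.

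*Keywords:* network time series; inverse distance weights; minimax rate; weak identification.

## 1. Introduction

Network autoregressions describe a multivariate time series by regressing each node on its own past and on weighted averages of its neighbours' past [2, 3]. The weights are usually fixed in advance. In the GNARID model of Liu, Nason, Das and Grebby [1], they are proportional to $d_{n,m}^{-\lambda}$, where $d_{n,m}$ is a known distance and the exponent $\lambda$ is estimated. The least squares criterion is then non-convex.

The main result of [1], their Proposition 3.1, states that for a fixed network the global minimiser is eventually unique, strongly consistent and asymptotically normal as $T\to\infty$. Their Proposition 3.2 shows that the limiting covariance is $O(N^{-1})$. It assumes, among other things, bounded distances and bounded neighbourhoods at a positive fraction of nodes. Since the limit in $T$ is taken first, neither result says how long a series must be on a large network. This matters: the application in [1] has $220$ nodes, $44$ time points and an edge density of about $39\%$.

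Joint limits in $N$ and $T$ are known when the weights are fixed, for linear [3] and nonlinear [4] network autoregressions. The theory in [4] uses a compact parameter set and information proportional to $N$. Finite-sample bounds are known for autoregressions under linear [5], convex [6] and reduced-rank [7] restrictions. These do not cover GNARID, whose coefficient matrices form a curved, non-convex cone. In spatial econometrics, decay parameters are estimated in [8] and nonparametric weight functions in [9]. General bounds for nonlinear least squares require either identifiability [10] or a bound on the complexity of the model class [11]. Bounding that complexity for all networks and distances is the main difficulty here.

We strengthen the main result of [1] in three ways.

1. Proposition 3.1 gives a finite-sample bound for all graphs, distances and exponents, even where $\lambda$ is unidentified.
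2. Proposition 3.2 gives uniqueness and asymptotic normality when the network and parameters vary with $T$. It contains the central limit theorem of [1]. It covers dense networks with $N$ as large as $\exp\{\exp(o(T))\}$ and, for a constrained estimator, a single transition on a large network.
3. Proposition 4.1 shows that the order $\log\log N$ is sharp, both in the error bound and in the condition on the effective sample size.

The new ingredient is Lemma 2.2, which bounds the local complexity of the weights. Its proof uses an increment inequality of the kind familiar from ordered smoothers [12], and the integral-geometric bound on the length of a polynomial curve [13]. We combine it with the block small-ball method [14] and the offset form of the least squares inequality [11, 15]. A similar iterated logarithm arises in normal mixtures [16], and normal limits under weakening identification in fixed dimension are studied in [17].

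### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and a prime for the transpose. Dots denote derivatives in $\lambda$. The positive constants $c,C$ depend only on the model order and on $K$ and $\omega$ in the assumptions below. We write $f=\Theta(g)$ for $cg\le f\le Cg$. Throughout, $N\ge2$ and $\ell_N=\log\log(16N)$.

## 2. GNARID and the Geometry of its Weights

Let $\mathcal N^{(r)}(n)$ be the set of nodes at graph distance $r$ from node $n$. Given distances $d_{n,m}>0$, let $W^{(r)}(\lambda)$ have entries

$$w_{n,m}(\lambda)=\frac{d_{n,m}^{-\lambda}}{\sum_{q\in\mathcal N^{(r)}(n)}d_{n,q}^{-\lambda}},\qquad m\in\mathcal N^{(r)}(n),$$

and zeros elsewhere. Each stage $r$ in the model has at least one non-empty neighbourhood. Sums over $n$ omit the empty ones.

**Definition 2.1** (GNARID [1]). The GNARID$(p,[s_1,\dots,s_p],\lambda)$ model is

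$$\mathbf X_t=\sum_{j=1}^pA_j(\theta)\mathbf X_{t-j}+\epsilon_t,\qquad A_j(\theta)=\alpha_jI_N+\sum_{r=1}^{s_j}\beta_{j,r}W^{(r)}(\lambda).$$

The $\epsilon_t$ are i.i.d. with mean zero and covariance $\Sigma_\epsilon$. The parameter is $\theta=(\alpha,\beta,\lambda)\in\mathbb R^{P+1}$, where $P=\sum_j(1+s_j)$.

Let $\theta^0$ be the true parameter, $A_j=A_j(\theta^0)$, and $A$ the corresponding companion matrix. Put $\bar{\mathbf X}_t=(\mathbf X_t',\dots,\mathbf X_{t-p+1}')'$ and

$$\tilde A(\theta)=(A_1(\theta),\dots,A_p(\theta)),\qquad \Delta(\theta)=\tilde A(\theta)-\tilde A(\theta^0).$$

The $P$ terms $\alpha_jI_N$ and $\beta_{j,r}W^{(r)}(\lambda)$ occupy disjoint sets of entries of $\tilde A(\theta)$. We call these sets blocks.

**Assumption 1.** The spectral radius of $A$ is less than one, and we observe $\mathbf X_{1-p},\dots,\mathbf X_T$ from the stationary solution.

The dynamics enter our bounds only through

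$$\Gamma=\operatorname{Cov}(\bar{\mathbf X}_t),\qquad \Lambda=\max(1,\|\Gamma\|),\qquad a=1+\sum_{j<p}\|A_j\|.$$

We have $a=1$ when $p=1$, and $a\le C\Lambda^{p/2}$ in general (Lemma C.2).

The next two lemmas are deterministic and concern a single stage, whose superscript we drop. Define $W(\infty)$ by continuity, and put

$$g(\lambda)=\|W(\lambda)\|_F^2,\qquad \zeta(\mu,\nu)=\min_{y\in\mathbb R}\|W(\nu)-yW(\mu)\|_F.$$

**Lemma 2.1.** *For $0\le\mu\le\nu\le\infty$,*

$$\|W(\nu)-W(\mu)\|_F^2\le g(\nu)-g(\mu).\tag{2.1}$$

*If also $2\mu\le\nu$, then*

$$g(\nu)-g(2\mu)\le2\zeta(\mu,\nu)^2.\tag{2.2}$$

So if $W(\mu)$ and $W(\nu)$ are nearly parallel, the weights hardly move on $[2\mu,\nu]$. On $[\mu,2\mu]$ they can be approximated by polynomials of low degree. Together these facts give the following bound, which does not depend on the distances.

**Lemma 2.2.** *Let $H$ be any $N\times N$ matrix, $\rho>0$, $0<\eta<1/6$ and $b=\log(eN/\eta)$. There is a subset $\mathcal U$ of the Frobenius unit ball such that:*

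1. *for every $\gamma\in[\eta,1]$, $\mathcal U$ is covered by $Cb^4\gamma^{-2}$ balls of radius $\gamma$;*
2. *whenever $\beta,\lambda\in\mathbb R$ and $\|\beta W(\lambda)-H\|_F\le\rho$, the matrix $\beta W(\lambda)-H$ is a linear combination of three elements of $\mathcal U$, with coefficients at most $10\rho$ in absolute value.*

## 3. Coefficient Estimation

As in [1], the estimator $\hat\theta_T$ is a global minimiser over $\mathbb R^{P+1}$ of

$$L_T(\theta)=\frac1T\sum_{t=1}^T\|\mathbf X_t-\tilde A(\theta)\bar{\mathbf X}_{t-1}\|^2.$$

**Assumption 2.** The eigenvalues of $\Sigma_\epsilon$ lie in $[1/K,K]$. For all unit vectors $u$, $\mathbb E[(u'\epsilon_t)^2\mathbf 1\{|u'\epsilon_t|>y\}]\le\omega(y)$, where $\omega(y)\to0$ as $y\to\infty$.

For a fixed model this is just the noise assumption of [1], because the second condition is then automatic. Our sharpest results use lighter tails.

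**Assumption 3.** $\mathbb E\exp(u'\epsilon_t)\le\exp(K\|u\|^2/2)$ for all $u\in\mathbb R^N$.

Neither assumption requires independence across nodes. The last assumption is used only for very short series.

**Assumption 4.** $\epsilon_t=\Sigma_\epsilon^{1/2}\xi_t$, where the coordinates of $\xi_t$ are independent and satisfy $\mathbb Ee^{y\xi_{t,n}}\le e^{Ky^2/2}$ for all $y$. Moreover, $\|\tilde A(\theta^0)\|\le K-1$, and $\Lambda$, $|\beta^0_{j,r}|$ and $\|W^{(r)}(\lambda^0)\|$ are at most $K$.

### 3.1 Finite-sample Properties

The minimum of $L_T$ need not be attained when $\lambda$ is unidentified. We therefore bound every parameter that fits at least as well as the truth.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold and let $0<\delta<1/2$. Put $q=\ell_N+\log(\Lambda/\delta)$ and $\bar q=\log(N\Lambda/\delta)$. In each case below, with probability at least $1-\delta$, the bound holds for all $\theta$ with $L_T(\theta)\le L_T(\theta^0)$.*

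*(a) Under Assumption 3, if $T\ge Cq$, then*

$$\|\Delta(\theta)\|_F^2\le\frac{Ca^2q}{T}.$$

*(b) If $T\ge C\bar q$, then $\|\Delta(\theta)\|_F^2\le Ca^4\Lambda\bar q^{\,6}/(\delta^2T)$.*

*(c) Under Assumptions 3 and 4, the bound in (a) holds for every $T\ge1$ among those $\theta$ with $\|\tilde A(\theta)\|\le K$.*

On an independent copy of the process, the excess one-step forecasting error, summed over all nodes, is $\operatorname{tr}(\Delta\Gamma\Delta')\le\Lambda\|\Delta\|_F^2$. For bounded $\Lambda$, part (a) makes it $O_p(\ell_N/T)$.

Hubs can make $\Lambda$ large. However, if $\sum_j(|\alpha_j^0|+\sum_r|\beta_{j,r}^0|)\le1-c$, every node has bounded variance, so $\Lambda\le CN$. For $p=1$, part (a) then gives squared error $O_p(\log N/T)$ on every network.

### 3.2 Asymptotic Properties

Let $S$ be the largest value of $\log(d_{n,m_1}/d_{n,m_2})$ over pairs $m_1,m_2$ in a common neighbourhood $\mathcal N^{(r)}(n)$ of the model. Define

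$$\mathcal I=T\sum_{j,r}(\beta^0_{j,r})^2\sum_n\min_{z\in\mathbb R}\sum_{m\in\mathcal N^{(r)}(n)}w_{n,m}(\lambda^0)^2(\log d_{n,m}-z)^2,$$

$$\mathcal J=T\sum_{j,r}(\beta^0_{j,r})^2\|\dot W^{(r)}(\lambda^0)\|_F^2,\qquad \kappa^2=\frac{\mathcal I^2}{S^2\mathcal J}.$$

Taking $z=\sum_mw_{n,m}(\lambda^0)\log d_{n,m}$ shows that $\mathcal I\le\mathcal J$. The identifiability assumption of [1] is equivalent to $\mathcal I>0$. We call $\kappa^2$ the effective sample size for the exponent.

Let $F_t(\theta)$ be the Jacobian of $\theta\mapsto\tilde A(\theta)\bar{\mathbf X}_{t-1}$, and put

$$U=\mathbb EF_t(\theta^0)'F_t(\theta^0),\qquad R=\mathbb EF_t(\theta^0)'\Sigma_\epsilon F_t(\theta^0).$$

Their sample versions are $\hat U=T^{-1}\sum_tF_t'F_t$ and $\hat R=T^{-1}\sum_tF_t'\hat\epsilon_t\hat\epsilon_t'F_t$, with $F_t$ and the residuals $\hat\epsilon_t$ evaluated at $\hat\theta_T$.

**Proposition 3.2.** *Consider any sequence of models of fixed order, in which $N$, $T$, the network, the distances, $\theta^0$ and the innovation law may all vary. Let Assumptions 1 and 2 hold with fixed $K$ and $\omega$, and let $\Lambda\le K$ and $\mathcal I>0$. Suppose that one of the following holds.*

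*(a) Assumption 3 holds and $\min(T,\kappa^2)/\ell_N\to\infty$.*

*(b) $T/\log N\to\infty$ and $\kappa^2/\log^6N\to\infty$.*

*(c) Assumptions 3 and 4 hold, $\kappa^2/\ell_N\to\infty$, $T\|W^{(r)}(\lambda^0)\|_F^2\to\infty$ for each $r$, and $L_T$ is minimised subject to $\|\tilde A(\theta)\|\le K$.*

*Then, with probability tending to one, there is exactly one global minimiser $\hat\theta_T$, and*

$$(U^{-1}RU^{-1})^{-1/2}\,T^{1/2}(\hat\theta_T-\theta^0)\overset d\to N(0,I_{P+1}).$$

*In cases (a) and (b), also $T(\hat\theta_T-\theta^0)'\hat U\hat R^{-1}\hat U(\hat\theta_T-\theta^0)\overset d\to\chi^2_{P+1}$.*

For a fixed model, $\kappa^2$ is proportional to $T$. Case (b) therefore contains the central limit theorem of [1] under the same hypotheses.

The conditions simplify when the weights within each neighbourhood are comparable. Let $k_{n,r}=|\mathcal N^{(r)}(n)|$, and let $v_{n,r}$ be the variance of $\log d_{n,m}$ for $m$ uniform on $\mathcal N^{(r)}(n)$.

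**Corollary 3.1.** *Let Assumptions 1 and 2 hold, with $\Lambda\le K$, $\mathcal I>0$ and $|\lambda^0|S\le K$. Then $\mathcal I$, $\mathcal J$ and $S^2\kappa^2$ are all*

$$\Theta\Big(T\sum_{j,r}(\beta^0_{j,r})^2\sum_n\frac{v_{n,r}}{k_{n,r}}\Big).$$

*The diagonal entries of $U^{-1}RU^{-1}/T$ for $\alpha_j$, $\beta_{j,r}$ and $\lambda$ have exact orders $(NT)^{-1}$, $(T\sum_nk_{n,r}^{-1})^{-1}$ and $\mathcal I^{-1}$, respectively.*

**Remark 3.1.** Under the growing-network assumption of [1], with $\theta^0$ fixed, $\Lambda$ is bounded and $\kappa^2=\Theta(NT)$. Their iterated limit thus becomes a joint limit if $T/\log N\to\infty$, or if $T/\ell_N\to\infty$ for sub-Gaussian innovations.

**Remark 3.2.** Dense networks are also covered. Take order $(1,[1])$ and a fixed $\theta^0$ with $|\alpha^0|+|\beta^0|<1$ and $\beta^0\ne0$. Suppose that all degrees are at least $cN$, the distances lie in $[1,2]$, and $v_{n,1}\ge c$. Every positive power of $W(\lambda^0)$ has entries $O(1/N)$, so $\Lambda$ is bounded. Here $\kappa^2=\Theta(T)$, so under Assumption 3 normality holds whenever $\log\log N=o(T)$. The variance of $\hat\lambda$ has order $1/T$ and does not decrease with $N$.

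## 4. Lower Bounds

**Proposition 4.1.** *Let the innovations be Gaussian.*

*(a) For all large $N$ there is a network, with distances in $[1,e]$, that has the following property. For every $T\ge1$ and every estimator $\hat A$, some model of order $(1,[1])$ with $\lambda^0\ge0$, $\Sigma_\epsilon=I_N$ and $\Lambda\le4/3$ satisfies*

$$\mathbb P\big(\|\hat A-A_1\|_F^2\ge c\,\ell_N/T\big)\ge1/2.$$

*(b) There is a sequence of such models with $N\to\infty$, $\lambda^0=1$, $T/\ell_N\to\infty$ and $\kappa^2=\Theta(\ell_N)$, for which the probability that $L_T$ has a global minimiser with $\lambda\in[0,2]$ tends to zero.*

*(c) On any network, let Assumptions 1 and 2 hold with $\Lambda\le K$ and $\mathcal I>0$, and put $h=c\min(S^{-1},\mathcal J^{-1/2})$. Every estimator of $\lambda$ errs by at least $h/2$ with probability at least $1/4$, either at $\theta^0$ or after $\lambda^0$ is replaced by $\lambda^0+h$.*

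Part (a) shows that Proposition 3.1(a) is minimax optimal for bounded $\Lambda$. Part (b) shows that diverging information does not by itself make the global minimiser consistent. Part (c) shows that, when $|\lambda^0|S$ is bounded, the rate $\mathcal I^{-1/2}$ is optimal on each network. In that case no method can estimate $S\lambda$ consistently, uniformly near $\theta^0$, unless $\kappa\to\infty$.

## 5. Conclusion and Future Research

In the worst case, an unknown distance exponent costs a factor $\log\log N$ in squared error. The same quantity sets the amount of information needed for the usual normal approximation.

Our limit statements hold in probability and in distribution, so they do not replace the almost sure statements of [1] for a fixed network. We do not claim that the term $\log\Lambda$, or the powers of $\log N$ under two moments, are optimal. Normality with unbounded $\Lambda$, or with distances estimated from the series, is left open.

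## References

1. Liu, H., Nason, G. P., Das, S. & Grebby, S. (2026) Improved forecasting for multivariate time series using GNAR models with general inverse distance weights. arXiv:2610.19921.
2. Knight, M., Leeming, K., Nason, G. P. & Nunes, M. (2020) Generalized network autoregressive processes and the GNAR package. *J. Statist. Soft.*, 96(5), 1–36.
3. Zhu, X., Pan, R., Li, G., Liu, Y. & Wang, H. (2017) Network vector autoregression. *Ann. Statist.*, 45, 1096–1123.
4. Armillotta, M. & Fokianos, K. (2023) Nonlinear network autoregression. *Ann. Statist.*, 51, 2526–2552.
5. Zheng, Y. & Cheng, G. Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.
6. Tyagi, H. & Efimov, D. Learning linear dynamical systems under convex constraints. arXiv:2303.15121.
7. Lyu, Q., Zhang, X., Li, G. & Wang, D. (2026) Reduced-rank network autoregression with grouped edge effects. arXiv:2601.01510.
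8. Tan, C., Kesina, M. & Elhorst, J. P. (2025) Parameterizing spatial weight matrices in spatial econometric models. *Political Analysis*, 33, 49–63.
9. Gupta, A., Qu, X. & Zhang, J. (2026) Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.
10. Stamouli, C., Ziemann, I. & Pappas, G. J. (2024) Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.
11. Ziemann, I. & Tu, S. (2022) Learning with little mixing. arXiv:2206.08269.
12. Kneip, A. (1994) Ordered linear smoothers. *Ann. Statist.*, 22, 835–866.
13. Edelman, A. & Kostlan, E. (1995) How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 32, 1–37.
14. Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. & Recht, B. (2018) Learning without mixing: towards a sharp analysis of linear system identification. *Proc. COLT*.
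15. Liang, T., Rakhlin, A. & Sridharan, K. (2015) Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*.
16. Liu, X. & Shao, Y. (2004) Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference*, 123, 61–81.
17. Andrews, D. W. K. & Cheng, X. (2012) Estimation and inference with weak, semi-strong, and strong identification. *Econometrica*, 80, 2153–2211.
18. Rudelson, M. & Vershynin, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82), 1–9.
19. Hall, P. & Heyde, C. C. (1980) *Martingale Limit Theory and Its Application*. Academic Press.

## Appendix A. Proofs

For a non-zero row $w(\lambda)$ of a weight matrix, put

$$x_m=\log(d_{n,m}/\min_qd_{n,q}),\qquad Z(\lambda)=\sum_me^{-\lambda x_m},\qquad\psi=\log Z,$$

where $m$ and $q$ run over the neighbourhood. The function $\psi$ is convex, $1\le Z(\lambda)\le N$ for $\lambda\ge0$, and

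$$\langle w(\mu),w(\nu)\rangle=\frac{Z(\mu+\nu)}{Z(\mu)Z(\nu)},\qquad\cos^2\angle(w(\mu),w(\nu))=\frac{Z(\mu+\nu)^2}{Z(2\mu)Z(2\nu)}.\tag{A.1}$$

For $N\times pN$ matrices $B$, define

$$Q(B)=\sum_{t=1}^T\|B\bar{\mathbf X}_{t-1}\|^2,\qquad M(B)=\sum_{t=1}^T\epsilon_t'B\bar{\mathbf X}_{t-1},\qquad Q_\epsilon(B)=\sum_{t=1}^T(\epsilon_t'B\bar{\mathbf X}_{t-1})^2.$$

Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$, and $G=Q^{1/2}+|M|+Q_\epsilon^{1/2}$, which is a random seminorm. Then

$$TL_T(\theta)-TL_T(\theta^0)=Q(\Delta(\theta))-2M(\Delta(\theta)).\tag{A.2}$$

**Proof of Lemma 2.1.** By continuity we may take $\nu$ finite. Convexity gives $\psi(\mu+\nu)-\psi(\nu)\ge\psi(2\mu)-\psi(\mu)$. By (A.1), this says that $\langle w(\mu),w(\nu)\rangle\ge\|w(\mu)\|^2$. Expanding the square and summing over rows proves (2.1).

Convexity also gives

$$\psi(\mu+\nu)\le\tfrac14\psi(4\mu)+\tfrac12\psi(\nu)+\tfrac14\psi(2\nu).$$

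With $\phi=\angle(w(\mu),w(\nu))$, this is the inequality $\|w(2\mu)\|\ge\|w(\nu)\|\cos^2\phi$. Hence

$$\|w(\nu)\|^2-\|w(2\mu)\|^2\le2\|w(\nu)\|^2\sin^2\phi=2\min_y\|w(\nu)-yw(\mu)\|^2.$$

Summing over rows proves (2.2). ∎

**Proof of Lemma 2.2.** Replacing the distances by their reciprocals changes the sign of $\lambda$, so it suffices to treat $\lambda\ge0$. The function $g$ is continuous and non-decreasing, and $g(\infty)\le Ng(0)$. Split $[0,\infty]$ into at most $Cb$ closed intervals, on each of which $g$ varies by a factor of at most four.

Fix an interval. Let $\mu$ and $\nu$ be its smallest and largest points $\lambda$ for which the line $\mathbb RW(\lambda)$ meets the ball $\{B:\|B-H\|_F\le\rho\}$. If there are none, discard the interval. Write $\zeta=\zeta(\mu,\nu)$.

The sine of the angle between the lines at $\mu$ and $\nu$ is at most

$$\min(1,2\rho/\|H\|_F)\le3\rho/(\|H\|_F+\rho).$$

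If $\lambda$ lies in the interval and $\beta W(\lambda)$ lies in the ball, then $|\beta|\|W(\nu)\|_F\le2(\|H\|_F+\rho)$. Therefore

$$|\beta|\zeta\le6\rho.\tag{A.3}$$

*Case $2\mu\le\lambda\le\nu$.* Write

$$\beta W(\lambda)-H=\beta\{W(\lambda)-W(2\mu)\}+\{\beta W(2\mu)-H\}.$$

The first term vanishes if $\zeta=0$. Otherwise, put the matrices $\{W(\lambda)-W(2\mu)\}/(\sqrt2\zeta)$ in $\mathcal U$. By Lemma 2.1 they lie in the unit ball. Dividing the range of $g$ into equal parts covers them by $1+\gamma^{-2}$ balls of radius $\gamma$. By (A.3), the first term has coefficient at most $9\rho$.

The second term then has norm at most $10\rho$ and lies in the span of $W(2\mu)$ and $H$. Put the unit sphere of this span in $\mathcal U$.

*Case $\mu\le\lambda<2\mu$.* Lemma C.1 splits $[\mu,\min(2\mu,\nu)]$ into at most $Cb$ pieces. On each there is a matrix polynomial $\Pi$ of degree at most $Cb^2$ with $\|W-\Pi\|_F\le\eta\zeta$. Let $\Pi^\perp$ be the component of $\Pi$ orthogonal to $H$. For some scalar $y$,

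$$\beta W(\lambda)-H=\beta\{W(\lambda)-\Pi(\lambda)\}+\beta\Pi^\perp(\lambda)+yH.$$

The first term is $6\rho$ times a matrix of norm at most $\eta$. The other two are orthogonal, so each has norm at most $7\rho$. Put in $\mathcal U$ the ball of radius $\eta$ about zero, together with the normalisations of $H$ and $\Pi^\perp(\lambda)$ where these are non-zero.

It remains to cover the normalised polynomial curve. Take $\lambda_1<\dots<\lambda_k$ whose images are more than $\gamma$ apart, and let $\Xi$ be a standard Gaussian matrix. The polynomial $\langle\Xi,\Pi^\perp(\lambda)\rangle$ has opposite signs at $\lambda_i$ and $\lambda_{i+1}$ with probability equal to the angle between the images divided by $\pi$. This is at least $\gamma/\pi$. There are at most $Cb^2$ sign changes, so $k\le1+Cb^2/\gamma$.

There are at most $Cb^2$ pieces in total, which gives the covering bound. ∎

**Proof of Proposition 3.1.** Let $\rho_0^2$ be the claimed bound, with a large leading constant $C_2$. Put $\rho_i=2^i\rho_0$, and let $I\ge0$ be the first index with $\rho_I\ge\|\tilde A(\theta^0)\|_F$. Lemma C.2(i) gives $I+1\le C\log(NT\Lambda)$.

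For $0\le i\le I$, let $\mathcal V_i$ be the set of matrices $\Delta(\theta)/\|\Delta(\theta)\|_F$ with $\rho_i\le\|\Delta(\theta)\|_F<2\rho_i$. The upper restriction is dropped when $i=I$. In case (c) we use only those $\theta$ that satisfy the constraint. By (A.2), it suffices to show that

$$\rho_iQ(V)>2M(V)\quad\text{for all }i\le I\text{ and }V\in\mathcal V_i.\tag{A.4}$$

For a large constant $C_1$, chosen before $C_2$, put

$$\delta_i=\frac{\delta}{10(i+1)^2},\quad y_i=\frac{C_1a\Lambda\log(eN)}{\delta_i},\quad\gamma_i=y_i^{-8},\quad\eta_i=\frac{\gamma_i}N,\quad b_i=\log\frac{eN}{\eta_i}.$$

Note that $b_i\le Cy_i$.

*Step 1: decomposition.* There is a deterministic subset $\mathcal U_i$ of the unit ball with two properties. Its covering numbers are at most $Cb_i^4\gamma^{-2}$ for $\gamma\in[\eta_i,1]$. Every $V\in\mathcal V_i$ is a linear combination of at most $3P+1$ of its elements, with coefficients bounded by $C$.

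For $i<I$, apply Lemma 2.2 to each network block, with $H=\beta^0_{j,r}W^{(r)}(\lambda^0)$ and radius $2\rho_i$. Then add the normalised identity blocks. For $i=I$, note that $\tilde A(\theta)/\|\Delta(\theta)\|_F$ has Frobenius norm at most two. Apply the lemma with $H=0$ and radius two, and add the normalisation of $\tilde A(\theta^0)$ as well, if it is non-zero.

*Step 2: approximation by a finite set.* In cases (a) and (c), replace each element in this combination by a point of a $\gamma_i$-net of $\mathcal U_i$, and round the coefficients to multiples of $\gamma_i$. The result $B(V)$ belongs to a deterministic set $\mathcal B_i$, with

$$\log|\mathcal B_i|\le C\log y_i,\qquad\|V-B(V)\|_F\le C\gamma_i\le1/2.$$

Choose the net points by successive projection through nets at dyadic scales from $\eta_i$ up to $\gamma_i$. At scale $\gamma$ there are at most $Cb_i^4\gamma^{-2}$ increments, each of norm at most $C\gamma$. By the fourth moment bound in Lemma C.2(ii), the largest value of $G$ among them has mean at most $C(\Lambda T)^{1/2}b_i\gamma^{1/2}$. The rounding error obeys the same bound with $\gamma=\gamma_i$.

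Below scale $\eta_i$, use $G(B)\le G_*\|B\|_F$, where $G_*^2$ is the sum of $G^2$ over the $pN^2$ coordinate matrices. We have $\mathbb EG_*\le CN(\Lambda T)^{1/2}$. Summing over scales gives

$$\mathbb E\sup_{V\in\mathcal V_i}G(V-B(V))\le C(\Lambda T)^{1/2}(b_i\gamma_i^{1/2}+N\eta_i)\le C(\Lambda T)^{1/2}y_i^{-3}.\tag{A.5}$$

In case (b), take the net and the rounding at scale $\eta_i$ instead. Then $\log|\mathcal B_i|\le Cb_i$, and the final bound in (A.5) follows from $G_*$ alone.

*Step 3: lower bound on $Q$.* We claim that, outside an event of probability $\delta_i$,

$$Q(B)\ge cT/a^2\quad\text{for all }B\in\mathcal B_i.\tag{A.6}$$

In case (a), $\log(|\mathcal B_i|/\delta_i)\le C\{q+\log\log(16T)\}$ for all $i\le I$. In case (b) the same holds with $\bar q$. The claim follows from Lemma C.2(iii), a union bound and the condition on $T$.

In case (c), $\|B(V)\|\le2K/\rho_i+C\gamma_i$. Hence $T/\|B(V)\|^2\ge c\min(C_24^iq,\,y_i^{16})$. For large $C_1$ and then large $C_2$, this exceeds any required multiple of $\log y_i$. The second bound of Lemma C.2(iii) gives the claim.

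By (A.5) and Markov's inequality, outside a further event of probability $\delta_i$ we have $G(V-B(V))\le CT^{1/2}/(C_1a)$ for all $V\in\mathcal V_i$. For large $C_1$, writing $B=B(V)$, it follows that

$$Q(V)\ge Q(B)/4,\qquad2|M(V-B)|\le Q(B)^{1/2}.\tag{A.7}$$

*Step 4: the noise term.* Under Assumption 3, successive conditioning gives $\mathbb E\exp\{sM(B)-Ks^2Q(B)/2\}\le1$. Take $s=\rho_i/(8K)$ and $u_i=\log(|\mathcal B_i|/\delta_i)$. Outside an event of probability $\delta_i$,

$$2M(B)\le\rho_iQ(B)/8+16Ku_i/\rho_i\quad\text{for all }B\in\mathcal B_i.$$

With $z=\rho_iQ(B)^{1/2}$, this and (A.7) give

$$\rho_i\{\rho_iQ(V)-2M(V)\}\ge z^2/8-z-16Ku_i.$$

Here $z^2\ge cC_24^iq$ by (A.6), while $u_i\le C\{q+\log(i+1)\}$. For large $C_2$ this proves (A.4) in cases (a) and (c).

In case (b), chain from scale $\eta_i$ to scale one using second moments. There are at most $Cb_i$ scales, and each contributes at most $C(\Lambda T)^{1/2}b_i^2$ to the mean. So, outside an event of probability $\delta_i$,

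$$\sup_{V\in\mathcal V_i}|M(V)|\le C(\Lambda T)^{1/2}b_i^3/\delta_i.$$

By (A.6) and (A.7), $\rho_iQ(V)\ge cC_2^{1/2}2^i(\Lambda T)^{1/2}\bar q^{\,3}/\delta$. Since $b_i\le C\{\bar q+\log(i+1)\}$, (A.4) again holds for large $C_2$.

In each case the total exceptional probability is at most $3\sum_i\delta_i<\delta$. ∎

**Proof of Proposition 3.2.** Weight matrices without an argument are evaluated at $\lambda^0$. Write $\theta-\theta^0=(\check\alpha,\check\beta,h)$ and $v=(TU)^{1/2}(\theta-\theta^0)$. Let $D$ be the linear part of $\Delta$ at $\theta^0$. Its blocks are $\check\alpha_jI_N$ and $\check\beta_{j,r}W^{(r)}+h\beta^0_{j,r}\dot W^{(r)}$. By Lemma C.2(i),

$$\|v\|^2=\mathbb EQ(D)=\Theta(T\|D\|_F^2).$$

Minimising each row over its own value of $\check\beta_{j,r}$ shows that $T\|D\|_F^2\ge h^2\mathcal I$. With the triangle inequality, this gives

$$NT\|\check\alpha\|^2+h^2\mathcal I\le C\|v\|^2,\qquad T\sum_{j,r}\check\beta_{j,r}^2\|W^{(r)}\|_F^2\le C\frac{\mathcal J}{\mathcal I}\|v\|^2.\tag{A.8}$$

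In particular $U$ is invertible, and we may use $v$ as the parameter. Write $D=\sum_kv_kD_k$. We shall use the bounds $S\mathcal I^{-1/2}\le1/\kappa$ and $|\dot w_{n,m}|\le Sw_{n,m}$.

*Step 1: localisation.* Apply Proposition 3.1 with $\delta\to0$ sufficiently slowly. It gives a sequence $\rho\to\infty$ with $\rho/\kappa\to0$ such that, with probability tending to one, every admissible $\theta$ with $L_T(\theta)\le L_T(\theta^0)$ has $T\|\Delta\|_F^2\le\rho^2$.

For such $\theta$, Lemma B.1(ii) eventually gives $|h|\le4\rho\mathcal I^{-1/2}\le1/S$. The network blocks of $\Delta-D$ are

$$\check\beta_{j,r}\{W^{(r)}(\lambda)-W^{(r)}\}+\beta^0_{j,r}\{W^{(r)}(\lambda)-W^{(r)}-h\dot W^{(r)}\}.$$

By Lemma B.1(i) and (A.8),

$$T^{1/2}\|\Delta-D\|_F\le C|h|S(\mathcal J/\mathcal I)^{1/2}\|v\|\le C(\rho/\kappa)\|v\|.\tag{A.9}$$

Hence all these $\theta$ lie in a ball $\mathcal K=\{v:\|v\|\le C\rho\}$. Eventually $|h|\le1/S$ and (A.9) hold throughout $\mathcal K$.

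*Step 2: the linear model.* In cases (a) and (b), $T\to\infty$. In case (c), the increments that define $D_k$ satisfy

$$|h|S\le C/\kappa,\qquad|\check\alpha_j|\le C(NT)^{-1/2},\qquad|\check\beta_{j,r}|\le\frac{C}{T^{1/2}\|W^{(r)}\|_F}+K|h|S.$$

These tend to zero, since $\|W^{(r)}\|_F^2\le N$. Also $\|\dot W^{(r)}\|\le S\|W^{(r)}\|$ by entrywise domination. Thus $\|D_k\|\to0$.

So Lemma C.2(iv) applies in every case. Let $\mathbf m=(M(D_k))_k$. Its covariance is $\Omega=U^{-1/2}RU^{-1/2}$, whose eigenvalues lie in $[1/K,K]$. Polarisation and the Cramér–Wold device give

$$\{Q(D_k,D_l)\}_{k,l}\overset p\to I_{P+1},\qquad\Omega^{-1/2}\mathbf m\overset d\to N(0,I_{P+1}).\tag{A.10}$$

*Step 3: curvature.* Bound a supremum by the value at $\lambda^0$ plus the integral of the derivative. Lemmas B.1(i) and C.2(ii) then give, for a weight matrix placed at any lag,

$$\mathbb E\sup_{|\lambda-\lambda^0|\le1/S}G(\partial_\lambda^iW^{(r)}(\lambda))\le CT^{1/2}S^{i-1}\|\dot W^{(r)}\|_F,\qquad i=1,2.$$

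Let $(\check\alpha^k,\check\beta^k,h_k)$ be the increment corresponding to the $k$th unit vector in $v$. The network blocks of $\partial_k\partial_l\Delta$ are

$$(\check\beta^k_{j,r}h_l+\check\beta^l_{j,r}h_k)\dot W^{(r)}(\lambda)+(\beta^0_{j,r}+\check\beta_{j,r})h_kh_l\ddot W^{(r)}(\lambda).$$

Put $Y=\max_{k,l}\sup_{\mathcal K}G(\partial_k\partial_l\Delta)$. By (A.8),

$$\mathbb EY\le C\frac{S\mathcal J^{1/2}}{\mathcal I}\Big(1+\frac{\rho S}{\mathcal I^{1/2}}\Big)\le\frac C\kappa.$$

Integration along rays gives, on $\mathcal K$,

$$G(\partial_k\Delta-D_k)\le C\|v\|Y,\qquad G(\Delta-D)\le C\|v\|^2Y.\tag{A.11}$$

The Hessian of (A.2) in $v$ has entries

$$2Q(\partial_k\Delta,\partial_l\Delta)+2Q(\Delta,\partial_k\partial_l\Delta)-2M(\partial_k\partial_l\Delta).$$

By (A.10) and (A.11), $\sup_{\mathcal K}Q(\Delta)^{1/2}=O_p(\rho)$. The last two terms are therefore $O_p(\rho/\kappa)$. The Hessian equals $2I_{P+1}+o_p(1)$ uniformly on $\mathcal K$.

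*Step 4: conclusion.* The gradient of (A.2) at zero is $-2\mathbf m=O_p(1)$, and $\rho\to\infty$. So, with probability tending to one, there is a unique minimiser $\hat v$ on $\mathcal K$. It is interior and satisfies $\hat v=\mathbf m+o_p(1)$. In case (c) it obeys the constraint, because $\|D_k\|\to0$ and (A.9) give $\|\Delta\|=o_p(1)$ at $\hat v$. By Step 1 it is the only global minimiser.

The matrix $(U^{-1}RU^{-1})^{-1/2}U^{-1/2}\Omega^{1/2}$ is orthogonal, so (A.10) gives the normal limit.

Finally, let $T\to\infty$ and evaluate everything at $\hat v$. The entries of $U^{-1/2}\hat UU^{-1/2}$ are $Q(\partial_k\Delta,\partial_l\Delta)$, so this matrix tends to $I_{P+1}$. The matrix $U^{-1/2}\hat RU^{-1/2}$ is the Gram matrix of the vectors $(\hat\epsilon_t'\,\partial_k\Delta\,\bar{\mathbf X}_{t-1})_{t\le T}$. The $k$th vector differs from $(\epsilon_t'D_k\bar{\mathbf X}_{t-1})_{t\le T}$ in norm by at most

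$$G(\partial_k\Delta-D_k)+Q(\partial_k\Delta)^{1/2}\max_t\|\Delta\bar{\mathbf X}_{t-1}\|.$$

This is $o_p(1)$ by (A.11) and Lemma C.2(iv). The same lemma then shows that the Gram matrix is $\Omega+o_p(1)$, which gives the chi-squared limit. ∎

**Proof of Corollary 3.1.** Since $|\lambda^0|S\le K$, each weight $w_{n,m}(\lambda^0)$ lies between $e^{-K}/k_{n,r}$ and $e^K/k_{n,r}$. A row's contribution to either $\mathcal I$ or $\mathcal J$ is thus $\Theta(T(\beta^0_{j,r})^2v_{n,r}/k_{n,r})$, and $\|W^{(r)}\|_F^2=\Theta(\sum_nk_{n,r}^{-1})$. Now (A.8) and the triangle inequality give

$$\|v\|^2=\Theta\Big(NT\|\check\alpha\|^2+T\sum_{j,r}\check\beta_{j,r}^2\|W^{(r)}\|_F^2+h^2\mathcal I\Big).$$

So $TU$ is comparable to a diagonal matrix in the Loewner order. The result follows because $U^{-1}/K\preceq U^{-1}RU^{-1}\preceq KU^{-1}$. ∎

**Proof of Proposition 4.1.** Let $J=\lfloor\log_2N\rfloor$ and $N_0=2^J$. Take the complete graph on $N_0$ nodes, identified with the leaves of a binary tree of depth $J$. Leave any other nodes isolated. If two leaves have their lowest common ancestor at height $j$, set $\log d_{n,m}=x_j=N_0^{-2(J-j)}$.

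Then $W(\lambda)$ is symmetric and $\|W(\lambda)\|=1$. All non-zero rows have normalising sum $Z(\lambda)=\sum_j2^{j-1}e^{-\lambda x_j}$, and (A.1) holds with this $Z$. Put

$$\lambda_j=\frac1{N_0x_j},\qquad V(\lambda)=\frac{W(\lambda)}{\|W(\lambda)\|_F},\qquad V_j=V(\lambda_j).$$

For $\lambda\in[\lambda_j,2\lambda_j]$, we have $\lambda x_i\le2/N_0$ if $i\le j$, and $\lambda x_i\ge N_0$ if $i>j$. Hence $2^{j-2}\le Z(\lambda)\le2^j$. By (A.1),

$$\langle V_i,V_j\rangle\le4\cdot2^{-|i-j|/2},\qquad\|W(\lambda_j)\|_F^2\ge N_02^{-j-2}.$$

Retain the indices $j=6,12,\dots,6m$, where $m=\lfloor J/12\rfloor$. The retained $V_j$ are at least one apart, and $\|W(\lambda_j)\|_F^2\ge N_0^{1/2}/4$. Also $\log m=\Theta(\ell_N)$ for large $N$.

*(a)* Put $\rho^2=\log m/(4T)$, and let $\mathbb P_j$ be the law of the data when $A_1=\rho V_j$ and $\Sigma_\epsilon=I_N$. For large $N$ we have $\|A_1\|\le1/2$, so $\Gamma=(I_N-A_1^2)^{-1}$ has norm at most $4/3$.

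Let $\mathbb P_0$ be the law when $A_1=0$. Each transition contributes $\operatorname{tr}(A_1\Gamma A_1)/2$ to the Kullback–Leibler divergence, and the initial value contributes no more. Hence

$$\operatorname{KL}(\mathbb P_j\|\mathbb P_0)\le\tfrac23(T+1)\rho^2\le\tfrac13\log m.$$

By Fano's inequality, any estimator of $j$ has worst-case error probability at least $1-(\tfrac13\log m+\log2)/\log m$. This is at least $1/2$ for large $m$. Estimating $A_1$ with error below $\rho/2$ would identify $j$, which proves (a).

*(b)* Take $N=N_0$, $\alpha^0=0$, $\lambda^0=1$ and $\beta^0=\tau T^{-1/2}$. First fix $N$ and $\tau$, and let $T\to\infty$. Lemma C.2(iv) gives

$$T^{-1}\sum_t\mathbf X_{t-1}\mathbf X_{t-1}'\overset p\to I_N,\qquad T^{-1/2}\sum_t\mathbf X_t\mathbf X_{t-1}'\overset d\to Y=\tau W(1)+\Xi,$$

where $\Xi$ is a standard Gaussian matrix. Therefore $\sum_t\|\mathbf X_t\|^2-T\min_{\alpha,\beta}L_T(\alpha,\beta,\lambda)$ converges in distribution, uniformly in $\lambda$, to

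$$(\operatorname{tr}Y)^2/N+\langle V(\lambda),Y\rangle^2.$$

The $m$ retained unit matrices are one apart, so Sudakov's inequality gives $\mathbb E\max_j\langle V_j,\Xi\rangle\ge2c_1(\log m)^{1/2}$ for an absolute constant $c_1>0$. The maximum has variance at most one. It therefore exceeds $c_1(\log m)^{1/2}$ with probability tending to one as $N\to\infty$.

In contrast, $\|\dot V(\lambda)\|_F\le S\le1$, so $\mathbb E\sup_{0\le\lambda\le2}|\langle V(\lambda),\Xi\rangle|\le3$. Also $\|W(1)\|_F\le3$. Choose $\tau=c_1(\log m)^{1/2}/12$. Then

$$\mathbb P\Big\{\max_j\langle V_j,Y\rangle^2>\sup_{0\le\lambda\le2}\langle V(\lambda),Y\rangle^2\Big\}\to1.$$

By the portmanteau theorem, we can choose $T=T_N\ge N$ so large that the same strict comparison holds for the sample criterion with probability tending to one. Finally, $S=\Theta(1)$, $v_{n,1}=\Theta(1)$ and $k_{n,1}=N-1$. Corollary 3.1 gives $\kappa^2=\Theta(\tau^2)=\Theta(\ell_N)$.

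*(c)* Let $A_h$ and $\Gamma_h$ be the companion and covariance matrices at $\lambda^0+h$. Lemma B.1(i) gives $T\|\Delta\|_F^2\le Ch^2\mathcal J$, which is small if the constant in $h$ is small.

By Lemma C.2(i), $\|A^l\|\le1/4$ for some $l\le C$. Thus $\|A_h^l\|\le1/2$, and the powers of $A_h$ decay geometrically. The identity

$$\Gamma_h-\Gamma=\sum_{l\ge0}A_h^l(A_h\Gamma A_h'-A\Gamma A')(A_h^l)'$$

gives $\|\Gamma_h-\Gamma\|_F\le C\|\Delta\|_F$. Since $\Gamma\succeq cI$, the two initial laws have divergence at most $C\|\Delta\|_F^2$. The transitions add $T\operatorname{tr}(\Sigma_\epsilon^{-1}\Delta\Gamma_h\Delta')/2\le CT\|\Delta\|_F^2$.

By Pinsker's inequality the total variation distance is at most $1/2$. Every test between the two values therefore has an error probability of at least $1/4$ under one of them, which proves (c). ∎

## Appendix B. Derivatives of the Weights

**Lemma B.1.** *Let $S>0$.*

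*(i) If $|\lambda-\lambda^0|\le1/S$, then $\|\partial_\lambda^iW^{(r)}(\lambda)\|_F\le CS^{i-1}\|\dot W^{(r)}(\lambda^0)\|_F$ for $i=1,2,3$.*

*(ii) For all $\theta$, $T\|\Delta(\theta)\|_F^2\ge\mathcal I\min(|\lambda-\lambda^0|,1/S)^2/15$.*

**Proof.** Fix a row. Let $z(\lambda)$, $\sigma^2(\lambda)$ and $\chi(\lambda)$ be the mean, variance and third central moment of $x_m$ under $w(\lambda)$. Put $y_m=x_m-z$. Then $\dot z=-\sigma^2$, $\partial_\lambda\sigma^2=-\chi$, and

$$\dot w_m=-w_my_m,\quad\ddot w_m=w_m(y_m^2-\sigma^2),\quad\partial_\lambda^3w_m=w_m(-y_m^3+3y_m\sigma^2+\chi).$$

We have $|y_m|\le S$ and $|\chi|\le S\sigma^2$. So $w_m$ and $\sigma^2$ change by a factor of at most $e^{S|h|}$ when $\lambda$ changes by $h$.

*(i)* These formulae give

$$|\partial_\lambda^iw_m(\lambda)|\le CS^{i-1}w_m(\lambda^0)\{|y_m(\lambda^0)|+\sigma^2(\lambda^0)/S\}.$$

It remains to show that $\|w(\lambda^0)\|\sigma^2(\lambda^0)/S\le C\|\dot w(\lambda^0)\|$. The squared weights at $\lambda^0$ are proportional to the weights at $2\lambda^0$, so

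$$\|\dot w(\lambda^0)\|^2=\|w(\lambda^0)\|^2\big[\sigma^2(2\lambda^0)+\{z(2\lambda^0)-z(\lambda^0)\}^2\big].$$

If $|\lambda^0|S\le1$, then $\sigma^2(\lambda^0)/S\le\sigma(\lambda^0)\le e^{1/2}\sigma(2\lambda^0)$. Otherwise, integrate $\dot z=-\sigma^2$ over a length $1/S$ from $\lambda^0$ towards $2\lambda^0$. This gives $|z(2\lambda^0)-z(\lambda^0)|\ge\sigma^2(\lambda^0)/(eS)$. Either bound suffices.

*(ii)* Let $h=\lambda-\lambda^0$, $\bar h=\min(|h|,1/S)$ and $\phi=\angle(w(\lambda),w(\lambda^0))$. By (A.1) and $\ddot\psi=\sigma^2$,

$$-\log\cos^2\phi=\int_0^h\!\!\int_0^h\sigma^2(2\lambda^0+u_1+u_2)\,du_1\,du_2\ge e^{-2}\bar h^2\sigma^2(2\lambda^0).$$

The last expression is at most one, so $\sin^2\phi\ge\bar h^2\sigma^2(2\lambda^0)/15$. For every $\beta$,

$$\|\beta w(\lambda)-\beta^0w(\lambda^0)\|^2\ge(\beta^0)^2\|w(\lambda^0)\|^2\sin^2\phi.$$

Finally, $\|w(\lambda^0)\|^2\sigma^2(2\lambda^0)$ is the minimum in the definition of $\mathcal I$. Summing over rows and blocks proves (ii). ∎

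## Appendix C. Lemmas

**Lemma C.1.** *Let $0<\mu<\infty$ and $\mu\le\nu\le\infty$, and let $\eta,b$ be as in Lemma 2.2. The interval $[\mu,\min(2\mu,\nu)]$ splits into at most $Cb$ pieces. On each there is a matrix polynomial $\Pi$ of degree at most $Cb^2$ with $\|W(\lambda)-\Pi(\lambda)\|_F\le\eta\,\zeta(\mu,\nu)$.*

**Proof.** Write the interval as $[\mu,\mu+\tau]$, so that $\tau\le\mu$. Put $\varphi(x)=e^{-\mu x}(1-e^{-\tau x})$, and let $f\le1$ be the largest value of $\varphi(x_m)$ over all rows and neighbours. If $f=0$, then $W$ is constant on the interval, so assume $f>0$.

Let $m_*$ be a nearest neighbour in a given row. The functional $u\mapsto u_m-e^{-\mu x_m}u_{m_*}$ has norm at most $\sqrt2$ and vanishes at $w(\mu)$. Its absolute value at $w(\nu)$ is at least $\varphi(x_m)/N$. Hence

$$f\le\sqrt2N\zeta(\mu,\nu).\tag{C.1}$$

Let $b_1$ be a large constant multiple of $b$, and let $k=\lceil15b_1\rceil$ and $h=\lambda-\mu$. We first approximate every $e^{-\lambda x}$, for $x=x_m$, to within $2fe^{-b_1}$. If $hx\le2b_1$, the Taylor polynomial of degree $k$ at $\mu$ has error at most

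$$e^{-\mu x}\min(1,hx)\frac{(2b_1)^{k+1}}{(k+1)!}\le2\varphi(x)e^{-b_1}.$$

This handles all $x$ with $\tau x\le2b_1$. If $\varphi(x)\le fe^{-b_1}$, a constant approximation suffices.

Each remaining $x$ satisfies $\tau x>2b_1$ and $fe^{-b_1}<e^{-\mu x}\le2f$. Let $x_*$ be the smallest of them, over all rows. Then

$$\mu(x-x_*)\le b_1+\log2<\tau x_*\le\mu x_*,$$

so they all lie in $[x_*,2x_*]$. For $h\le b_1/x_*$, use the Taylor polynomial. For larger $h$, use zero, since $e^{-\lambda x}\le2fe^{-b_1}$. A single break point thus serves all rows.

Next we treat the denominators. For $\lambda_1\le\lambda_2$ in the interval, Hölder's inequality and $Z\ge1$ give

$$Z(\lambda_1)\le N^{1-\lambda_1/\lambda_2}Z(\lambda_2)^{\lambda_1/\lambda_2}\le N^{(\lambda_2-\lambda_1)/\mu}Z(\lambda_2).$$

Split the interval into $\lceil\log_2N\rceil$ equal parts, and also at the break point. On a piece with left end $\lambda_1$, put $y=1-Z(\lambda)/Z(\lambda_1)$, so that $0\le y\le\min(1/2,Nf)$. Then

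$$w_m(\lambda)=\frac{e^{-\lambda x_m}}{Z(\lambda_1)}\sum_{i\ge0}y^i.$$

Truncating the series at $i=k$ costs at most $2Nf2^{-k}$. Now replace the exponentials that depend on $\lambda$ by their approximations. This changes $y$ by at most $2Nfe^{-b_1}\le1/4$. On $[-3/4,3/4]$, the truncated series is bounded by $4$ and has Lipschitz constant at most $16$.

We obtain polynomials of degree at most $k(k+1)$, with error at most $CNfe^{-b_1}$ in each entry. By (C.1), the Frobenius error is at most $CN^3e^{-b_1}\zeta(\mu,\nu)\le\eta\,\zeta(\mu,\nu)$. ∎

**Lemma C.2.** *Let Assumptions 1 and 2 hold, and let $B$ be deterministic.*

*(i) $\|A_j\|\le C\Lambda^{p/2}$ and $\Gamma\succeq(Ka^2)^{-1}I$. If $\Lambda\le K$, then $\|A^l\|\le Ce^{-cl}$.*

*(ii) $\mathbb EG(B)^2\le C\Lambda T\|B\|_F^2$. Under Assumption 3, $\mathbb EG(B)^4\le C(\Lambda T)^2\|B\|_F^4$.*

*(iii) If $\|B\|_F\ge1/2$, then $\mathbb P\{Q(B)<cT/a^2\}\le e^{-cT}$. Under Assumption 4, this probability is also at most $2\exp(-cT/\|B\|^2)$.*

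*(iv) Along a sequence of models, let $\Lambda\le K$ and $T\|B\|_F^2\le C$. Suppose that either $T\to\infty$, or Assumption 4 holds and $\|B\|\to0$. Then $Q(B)-\mathbb EQ(B)\overset p\to0$. If $\operatorname{Var}M(B)\ge c$, then $M(B)/\{\operatorname{Var}M(B)\}^{1/2}\overset d\to N(0,1)$. When $T\to\infty$, also $Q_\epsilon(B)-\operatorname{Var}M(B)\overset p\to0$ and $\max_{t\le T}\|B\bar{\mathbf X}_{t-1}\|\overset p\to0$.*

**Proof.** *(i)* The moving average coefficients $\Psi_l$ of $\mathbf X_t$ satisfy $\Psi_l\Sigma_\epsilon\Psi_l'\preceq\operatorname{Cov}(\mathbf X_t)$, so $\|\Psi_l\|^2\le K\Lambda$. The identity $A_j=\Psi_j-\sum_{i<j}A_i\Psi_{j-i}$ gives the first bound by induction.

Put $e_t=(\epsilon_t',\dots,\epsilon_{t-p+1}')'$. Then

$$\bar{\mathbf X}_t=A^p\bar{\mathbf X}_{t-p}+E^{-1}e_t,\tag{C.2}$$

where $E$ is block triangular with block diagonals $I_N,-A_1,\dots,-A_{p-1}$. Since $\|E\|\le a$, we get $\Gamma-A^p\Gamma(A^p)'\succeq(Ka^2)^{-1}I$. This proves the second bound. If $\Lambda\le K$, it also gives $A^p\Gamma(A^p)'\preceq(1-c)\Gamma$, and iteration proves the third.

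*(ii)* The second moments follow from $\mathbb EQ(B)=T\operatorname{tr}(B\Gamma B')$ and $\mathbb EM(B)^2=\mathbb EQ_\epsilon(B)\le K\mathbb EQ(B)$.

Under Assumption 3, the moving average form shows that $u'\bar{\mathbf X}_t$ is sub-Gaussian with variance proxy $K^2u'\Gamma u$. Minkowski's inequality over the rows of $B$ gives $\mathbb E\|B\bar{\mathbf X}_t\|^4\le C\Lambda^2\|B\|_F^4$. By conditioning, $\mathbb E(\epsilon_t'B\bar{\mathbf X}_{t-1})^4$ obeys the same bound. Minkowski's inequality over $t$ now handles $Q$ and $Q_\epsilon$. Burkholder's inequality, $\mathbb EM^4\le C\mathbb EQ_\epsilon^2$, handles $M$.

*(iii)* Uniform integrability is preserved by convex combinations. So, by Assumption 2 and Jensen's inequality, the variables $(\sum_lu_l'\epsilon_{t-l})^2$ with $\sum_l\|u_l\|\le C$ are uniformly integrable, as are their convex combinations. The modulus depends only on $\omega$, $K$ and $C$.

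Let $H=BE^{-1}$, so that $\|H\|_F\ge1/(2a)$, and let $e_t^*$ be an independent copy of $e_t$. The variable $\|H(e_t-e_t^*)\|^2/\|H\|_F^2$ belongs to this family and has mean at least $2/K$. It therefore exceeds $1/K$ with probability at least $c$. By the triangle inequality, for every fixed vector $u$,

$$\mathbb P\{\|u+He_t\|\ge(4aK^{1/2})^{-1}\}\ge c/2.$$

By (C.2), the same bound holds for $\|B\bar{\mathbf X}_t\|$ conditionally on the innovations up to time $t-p$. Apply the Azuma–Hoeffding inequality to the indicators of these events at the $\lceil T/p\rceil$ times $t=0,p,2p,\dots$ below $T$. This proves the first bound.

Under Assumption 4, write $Q(B)=\|\mathsf H\xi\|^2$, where $\xi$ collects all $\xi_{t,n}$ with $t<T$. By (i), $\|\mathsf H\|\le C\|B\|$ and $\|\mathsf H\|_F^2=\mathbb EQ(B)=\Theta(T\|B\|_F^2)$. The Hanson–Wright inequality [18, Theorem 1.1] states that, for independent centred sub-Gaussian coordinates,

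$$\mathbb P(|\xi'F\xi-\mathbb E\xi'F\xi|>y)\le2\exp\{-c\min(y^2/\|F\|_F^2,\;y/\|F\|)\}.\tag{C.3}$$

It extends by truncation to $F=\mathsf H'\mathsf H$, for which $\|F\|_F\le\|\mathsf H\|\|\mathsf H\|_F$. Taking $y=\|\mathsf H\|_F^2/2$ proves the second bound.

*(iv)* We use the martingale central limit theorem [19, Corollary 3.1]. It states that the sum of a martingale difference array tends to $N(0,1)$ if the conditional variances sum to $1+o_p(1)$ and the Lindeberg condition holds.

Suppose that $T\to\infty$. By (i) and the observation in (iii), the variables $T\|B\bar{\mathbf X}_{t-1}\|^2$ are uniformly integrable. Conditioning on the past and using Assumption 2 shows the same for $T(\epsilon_t'B\bar{\mathbf X}_{t-1})^2$. This gives the Lindeberg condition and the claim about the maximum.

Truncating the moving average at lag $l$ changes either variable by at most $Ce^{-cl}$ in $L^1$. The truncated variables are $(l+1)$-dependent and uniformly integrable. Their centred averages tend to zero, by truncating their values and applying Chebyshev's inequality. Letting $l\to\infty$ proves the claims about $Q$ and $Q_\epsilon$. The conditional variances of $M(B)$ sum to $Q(\Sigma_\epsilon^{1/2}B)$, so the normal limit follows.

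In the other case, (C.3) gives the claim about $Q$, because $\|\mathsf H\|\to0$ and $\|\mathsf H\|_F\le C$. Regard $M(B)$ as a martingale indexed by $(t,n)$ in lexicographic order, with differences $\xi_{t,n}(\Sigma_\epsilon^{1/2}B\bar{\mathbf X}_{t-1})_n$. The conditional variances again sum to $Q(\Sigma_\epsilon^{1/2}B)$. The fourth moments sum to at most $CT\|B\|_F^2\|B\|^2\to0$, which implies the Lindeberg condition. ∎
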